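# A Gaussian correlation inequality for sums of independent symmetric random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Royen's correlation inequality holds approximately for a sum $S$ of $n$ small, independent, symmetric random vectors, in any dimension and even when $S$ is far from Gaussian. Suppose that $S$ lies in a Hilbert space, that its covariance is at most the identity, and that its largest summand has mean norm $o((\log n)^{-1/2})$. Then symmetric convex sets are positively correlated under the law of $S$, up to an enlargement $o(1)$ of the sets and an error $o(1)$ in probability. A Banach space version covers randomized empirical processes under a complexity bound that allows non-Donsker classes. Negligibility of the summands alone is not enough: the inequality can fail when their norms are $O((\log\log n)^{-1/2})$. The proof describes the joint limit laws of even convex Lipschitz functions of Rademacher sums. It uses compactness and gives no rate.

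*Keywords:* comparison inequalities; convex functions; Gaussian correlation inequality; randomized empirical processes; Wiener chaos

## 1. Introduction

Let $E$ be a separable Banach space and let $X_1,\dots,X_n$ be independent, symmetric, square integrable random vectors in $E$. We study the random variables
$$Z_i:=f_i(S),\qquad S:=X_1+\dots+X_n,$$
where $f_1,\dots,f_m$ are even, convex and Lipschitz. Marchina [10] compared the law of one such variable with that of a sum of independent real variables, and applied this to suprema of randomized empirical processes. Our subject is the joint law of $Z_1,\dots,Z_m$, which we compare with the law they would have if they were independent.

If $S$ is Gaussian, Royen [16] proved that all symmetric convex sets $A$ and $B$ satisfy
$$\mathbb P(S\in A\cap B)\ge \mathbb P(S\in A)\,\mathbb P(S\in B).\tag{1.1}$$
This fails for a pair of independent signs and the two diagonals of the plane. The question is whether the defect disappears when the summands are small. To measure their size, set
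$$\sigma^2:=\sup_{\theta\in E^*,\,\|\theta\|\le1}\mathbb E[\theta(S)^2],\qquad b:=\mathbb E\max_k\|X_k\|,\qquad
v:=\begin{cases}b^2&\text{if $E$ is a Hilbert space,}\\ b\,\mathbb E\|S\|&\text{otherwise.}\end{cases}$$
By symmetry $b\le\mathbb E\|S\|$, so $b^2\le v$ in both cases. We prove that (1.1) holds asymptotically, after a small enlargement of the sets, if $\sigma\le1$ and $v\log n\to0$. We also prove that $v\to0$ does not suffice.

Concerning non-Gaussian laws, Eskenazis, Nayar and Tkocz [5] extended (1.1) to symmetric stable vectors through their representation as Gaussian mixtures. They apply Royen's theorem conditionally and treat the mixing variables by monotonicity. Rademacher sums have no such representation. For general sums, the only earlier route known to us is Gaussian approximation: see Zhai [19] for the Wasserstein distance, Zhilova [20] for convex sets, and Chernozhukov, Chetverikov, Kato and Koike [2] for rectangles. Our hypotheses allow situations in which Gaussian approximation over convex sets is false (Example 2.3).

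Our method is to Gaussianize the statistics $Z_i$ instead of the vector $S$. In the limit they become convex functions of independent Gaussian variables, which arise as polynomials of all degrees in the underlying signs. Royen's theorem handles the variables of odd degree. In the variables of even degree, convexity forces any two gradients to have a nonnegative inner product. This rests on a new Hilbert–Schmidt bound for the negative part of the Hessian of a multilinear extension.

Several ingredients are borrowed. The decomposition of polynomials into nearly Gaussian ones is due to De and Servedio [4]; see also Herry, Malicet and Poly [6]. We prove the version that we need, which is related to the fourth moment theorem of Nualart and Peccati [14]. Hu [7] used the positivity of the inner product of two Hessians to bound covariances of convex functions of Gaussian vectors. The passage from gradients to correlation is that of Pitt [15]. An analogy between symmetric convex sets and monotone functions was developed by De, Nadimpalli and Servedio [3].

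We write $A^r$ for the set of points at distance at most $r$ from $A$. The $\varepsilon_k$ are independent Rademacher variables, $g$ is a standard Gaussian vector, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. A symmetric matrix is decomposed as $H=H_+-H_-$, so that $\|H_-\|$ is its distance to the positive semidefinite cone. The letters $c,C$ denote positive constants, which depend only on their subscripts unless the context fixes other parameters.

Section 2 contains the main statements. Section 3 derives a correlation inequality from the representation of limit laws, and Section 4 presents the inequalities for multilinear extensions. Randomized empirical processes are treated in Section 5 and the counterexample in Section 6. The remaining proofs are in Section 7.

## 2. Main results

**Theorem 2.1.** *For every $\delta>0$ there exists $\eta(\delta)>0$, depending only on $\delta$, with the following property. Let $X_1,\dots,X_n$ be independent and symmetric, with*
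$$\sigma\le1\qquad\text{and}\qquad v\log(en)\le\eta(\delta).$$
*Then, for every $m$ and all closed symmetric convex sets $A_1,\dots,A_m$ in $E$,*
$$\mathbb P\Big(S\in\bigcap_{i=1}^mA_i^\delta\Big)\ge\prod_{i=1}^m\mathbb P(S\in A_i)-\delta.\tag{2.1}$$

**Remark 2.2.** The proof gives no explicit value for $\eta(\delta)$. Moreover, the enlargement is a small multiple of the bound on $\sigma$. So (2.1) is not informative for statistics whose fluctuations are $o(\sigma)$.

**Example 2.3.** Let $S$ have $N=\ell^5$ independent coordinates, each a sum of $\ell$ signs divided by $\sqrt\ell$. In Euclidean space $\sigma=1$, $n=\ell^6$ and $v=1/\ell$, so Theorem 2.1 applies for large $\ell$. Yet the $\ell_4$ norms satisfy
$$\|S\|_4=(N(3-2/\ell))^{1/4}+o_{\mathbb P}(1),\qquad \|g\|_4=(3N)^{1/4}+o_{\mathbb P}(1).$$
Their difference tends to infinity. Hence there are $\ell_4$ balls $A$ with $\mathbb P(S\in A)\to1$ and $\mathbb P(g\in A^1)\to0$.

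The factor $\log(en)$ cannot be replaced by $o(\log\log n)$, even in Hilbert spaces. We do not know the exact order between these two.

**Theorem 2.4.** *There is $\alpha>0$ such that, for infinitely many $n$, one can find a sum $S=\sum_{k\le n}\varepsilon_ku_k$ in a Euclidean space and closed symmetric convex sets $A,B$ with*
$$\sigma\le1,\qquad \max_k|u_k|^2\le \frac{C}{\log\log n},$$
$$\mathbb P(S\in A)\ge\alpha,\qquad \mathbb P(S\in B)\ge\alpha,\qquad \mathbb P(S\in A^\alpha\cap B^\alpha)\le Cn^{-1/2}.$$

Theorem 2.1 comes from a description of limit laws. For a Rademacher sum $S=\sum_k\varepsilon_ku_k$, put
$$\kappa:=\sup_{|a|\le1}\mathbb E\Big\|\sum_ka_k\varepsilon_ku_k\Big\|.$$
Then
$$\max_k\|u_k\|\le\kappa\le2\sqrt v.\tag{2.2}$$
In a Hilbert space this is immediate. In general, the coefficients with $|a_k|>\tau$ contribute at most $b/\tau$. The others contribute at most $\tau\,\mathbb E\|S\|$ by the contraction principle, and one optimizes over $\tau$.

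Let $x=(\xi,\zeta)$ be a countable family of independent standard Gaussian variables, split into two possibly empty groups. Let $\mathbb D$ be the Sobolev space of functions $h$ with $\mathbb E[h(x)^2+|\nabla h(x)|^2]<\infty$. We call $h$ *convex* if its conditional expectation given any finite set of coordinates has a convex version.

**Theorem 2.5.** *Let $S_\nu$ be Rademacher sums with $n_\nu$ terms in Banach spaces $E_\nu$. Assume that $\sigma_\nu$ is bounded and $\kappa_\nu^2\log(en_\nu)\to0$. Let $f_{1,\nu},\dots,f_{m,\nu}$ be even, convex and $1$-Lipschitz on $E_\nu$. Then the vectors*
$$\big(f_{i,\nu}(S_\nu)-\mathbb Ef_{i,\nu}(S_\nu)\big)_{i\le m}$$
*are bounded in $L^2$. Each of their limit laws is the law of $(h_i(\xi,\zeta))_{i\le m}$ for some $h_i\in\mathbb D$ such that:*

(i) *each $h_i$ is convex;*

(ii) *$h_i(-\xi,\zeta)=h_i(\xi,\zeta)$ almost surely;*

(iii) *if $y$ is an independent copy of $x$, then $\langle\nabla_\zeta h_i(x),\nabla_\zeta h_j(y)\rangle\ge0$ almost surely, for all $i,j$.*

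## 3. Correlation inequalities from the representation of limit laws

We first recall Royen's theorem [16]; see also Latała and Matlak [8].

**Theorem 3.1.** *Inequality (1.1) holds for a centered Gaussian vector in $\mathbb R^d$ and closed symmetric convex sets $A,B$.*

We also use the classical identity
$$\operatorname{Cov}(U(\zeta),W(\zeta))=\int_0^1\mathbb E\big\langle\nabla U(\zeta),\nabla W(t\zeta+\sqrt{1-t^2}\,\zeta')\big\rangle\,dt,\tag{3.1}$$
where $U,W\in\mathbb D$ and $\zeta'$ is an independent copy of $\zeta$. It follows from the Hermite expansion.

**Lemma 3.2.** *Let $(x_a,y_a)$ be independent Gaussian pairs with standard marginals and correlations $\rho_a$, where $\sup_a|\rho_a|<1$. Let $U,W$ be measurable maps into $\ell^2$. Then the support of the law of $(U(x),W(y))$ is the product of the supports of its marginals.*

**Proof.** Choose $t$ with $\sup_a|\rho_a|<t<1$. We can write $y=ty'+\sqrt{1-t^2}\,z$, where $y'$ and $z$ are standard Gaussian families and $z$ is independent of $(x,y')$. The Ornstein–Uhlenbeck semigroup maps the indicator of a set $B$ of positive measure to an almost surely positive function (see Borell [1]). Hence $\mathbb P(x\in A,\,y\in B)>0$ whenever $A$ and $B$ have positive measure. Apply this to preimages of open sets. $\square$

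**Proposition 3.3.** *Let $h_1,h_2$ satisfy (i)–(iii) of Theorem 2.5. Let $\phi_1,\phi_2:\mathbb R\to[0,1]$ be smooth, Lipschitz and nonincreasing. Then $\operatorname{Cov}(\phi_1(h_1),\phi_2(h_2))\ge0$.*

**Proof.** Replace $h_1,h_2$ by their conditional expectations given finitely many coordinates. For fixed $\zeta$, the upper level sets of $\phi_i(h_i)$ are then closed, symmetric and convex in $\xi$. By Theorem 3.1, the conditional covariance given $\zeta$ is nonnegative. Letting the finite set of coordinates increase, we get
$$\mathbb E\operatorname{Cov}(\phi_1(h_1),\phi_2(h_2)\mid\zeta)\ge0.$$
By (3.1), the covariance of the two conditional expectations given $\zeta$ is
$$\int_0^1\mathbb E\big[\phi_1'(h_1(x))\,\phi_2'(h_2(y_t))\,\langle\nabla_\zeta h_1(x),\nabla_\zeta h_2(y_t)\rangle\big]\,dt.$$
Here $x$ and $y_t$ have independent $\xi$-parts and $t$-correlated $\zeta$-parts. The integrand is nonnegative by (iii) and Lemma 3.2. Adding the two contributions completes the proof. $\square$

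## 4. New convexity inequalities for multilinear extensions

In this section $S=\sum_{k\le n}\varepsilon_ku_k$ satisfies $\sigma\le1$ and $\kappa\le1$, and $f$ is convex and $1$-Lipschitz. The subgradients of $F(y):=f(\sum_ky_ku_k)$ lie in the symmetric convex set
$$\Theta:=\{(\theta(u_k))_{k\le n}:\theta\in E^*,\ \|\theta\|\le1\},$$
which is contained in the Euclidean unit ball. If $W$ has independent symmetric coordinates, conditioning on their absolute values gives
$$\mathbb E\sup_{\theta\in\Theta}\langle\theta,W\rangle\le\kappa\,\mathbb E|W|.\tag{4.1}$$

Let $Q$ be the multilinear polynomial equal to $F$ on $\{-1,1\}^n$. It is separately affine, but in general it is not convex. The next lemmas measure the defect.

**Lemma 4.1.** *Let $0<t\le1$, $y\in[-1+t,1-t]^n$ and $y'\in[-1,1]^n$. Then $\nabla Q(y)$ is at distance at most $2\kappa/t$ from $\Theta$, and*
$$Q(y')\ge Q(y)+\langle\nabla Q(y),y'-y\rangle-\frac{4\kappa}{t}\,|y'-y|.\tag{4.2}$$
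*Moreover, $|\partial_kQ(\varepsilon)|\le\kappa$ and $\mathbb E|\nabla Q(\varepsilon)|^2\le2$.*

**Lemma 4.2.** *For $0<s<1$ and every $y\in[-s,s]^n$,*
$$\|(\nabla^2Q(y))_-\|\le C_s\big(\kappa\sqrt{\log(en)}+\sqrt\kappa\big).\tag{4.3}$$

**Remark 4.3.** A bound in operator norm would not serve our purpose. The even functions $\pm(|g|^2-n)/\sqrt n$ have Hessians of operator norm $2/\sqrt n$, and they are perfectly anticorrelated.

## 5. Suprema of randomized empirical processes

Let $W_1,\dots,W_n$ be independent random variables in a measurable space. Let $Y_1,\dots,Y_n$ be independent symmetric real variables, independent of the $W_k$, with $\mathbb EY_k^2\le1$. Let $\mathcal F$ be a countable class of measurable functions such that $\sum_k\mathbb Ef^2(W_k)\le n$ for all $f\in\mathcal F$. For nonempty subclasses $\mathcal F_1,\dots,\mathcal F_m$, define
$$Z_i:=\sup_{f\in\mathcal F_i}\Big|\frac1{\sqrt n}\sum_kY_kf(W_k)\Big|.$$
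Statistics of this kind are studied one at a time in Section 7 of [10]. Set
$$M:=\mathbb E\max_k\sup_{f\in\mathcal F}|Y_kf(W_k)|,\qquad R:=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_kY_kf(W_k)\Big|.$$

**Proposition 5.1.** *If $MR\log(en)\le\eta(\delta)$, then for all $t_1,\dots,t_m\ge0$,*
$$\mathbb P(Z_i\le t_i+\delta\text{ for all }i)\ge\prod_{i=1}^m\mathbb P(Z_i\le t_i)-\delta.$$

**Remark 5.2.** In particular, individual quantiles of level $(1-\alpha)^{1/m}$, increased by $\delta$, have simultaneous level at least $1-\alpha-\delta$. This is Šidák's correction. The $W_k$ may be deterministic, so the result also applies conditionally on the data.

**Example 5.3.** Take Rademacher multipliers and $m\le e^N$ partitions, each with at most $N$ cells. Let $\mathcal F_i$ consist of the $\pm1$-valued functions that are constant on the cells of the $i$th partition. Then $Z_i$ is the $\ell_1$ norm of a randomized histogram. We have $M=1$, and $R\le2\sqrt{N/n}$ by the usual bound for a finite class. For fixed $\delta$ and large $n$, Proposition 5.1 therefore applies whenever $N=o(n/\log^2n)$.

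**Proof of Proposition 5.1.** If $\mathcal F$ is finite, apply Theorem 2.1 in $\ell^\infty(\mathcal F)$, where $\sigma\le1$ and $v\le MR$. The general case follows by monotone convergence. $\square$

## 6. A counterexample built from a chaos of order two

We construct a quadratic form $q$ such that both $q$ and $-q$ agree, on most of the cube, with even convex Lipschitz functions of $S$.

**Proof of Theorem 2.4.** Let $J$ be large and $n=16^J$. Let $j$ range over the integers in $[\sqrt J,J]$, and set
$$r_j:=4^{-j}n,\qquad L:=\sum_j\frac1j\sim\frac12\log\log n.$$
We choose $r_j\times n$ matrices $G_j$ with entries $\pm n^{-1/2}$ and the following two properties.

(a) The matrix $G$ obtained by stacking them has all its singular values in $[1/2,2]$.

(b) If $z\in\{-1,0,1\}^n$ has $d\ge1$ nonzero entries, then $|G_jz|^2\le C\frac dn\big(r_j+d\log(en/d)\big)$ for every $j$.

Independent uniform signs have these properties with probability tending to one. For (a), use $\sum_jr_j=o(n)$ and Theorem 4.6.1 of [18]. For (b), a normalized Rademacher sum $W$ satisfies $\mathbb Ee^{W^2/4}\le\sqrt2$, so
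$$\mathbb P\big(|G_jz|^2>\tfrac dn(2r_j+4u)\big)\le e^{-u}.$$
Take $u=4d\log(2en/d)$, and sum over $j$, over $d$ and over at most $(2en/d)^d$ vectors $z$.

Define
$$q(y):=\sum_j\frac{|G_jy|^2-r_j}{\sqrt{jr_j}},\qquad \Omega_0:=\{y\in\{-1,1\}^n:|G_jy|^2\le2r_j\text{ for all }j\}.$$
The variable $|G_j\varepsilon|^2$ has mean $r_j$ and, by (a), variance at most $32r_j$. Hence $\mathbb P(\varepsilon\notin\Omega_0)\le Cn^{-1/2}$.

By (a), the matrix of $q$ has squared Hilbert–Schmidt norm between $L/16$ and $16L$. Its diagonal contributes $(\sum_j2^{-j}j^{-1/2})^2\le1$. So $q(\varepsilon)$ is centered, with variance of order $L$. Hypercontractivity gives $\mathbb Eq(\varepsilon)_+=\mathbb Eq(\varepsilon)_-\ge c\sqrt L$. The Paley–Zygmund inequality then gives, for some $c_0>0$ and both signs,
$$\mathbb P(\pm q(\varepsilon)\le-c_0\sqrt L)\ge c_0.\tag{6.1}$$

Let $x,y\in\Omega_0$ differ in $\beta n>0$ coordinates, and put $\mu:=\beta\sqrt{\log(e/\beta)}\le\sqrt\beta$. By (b) and the definition of $\Omega_0$,
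$$|G_j(y-x)|^2\le C\big(\beta r_j+\min(r_j,n\mu^2)\big).$$
With $j_*:=\log_2(1/\mu)$, it follows that
$$\sum_j\frac{|G_j(y-x)|^2}{\sqrt{jr_j}}\le C\beta\sqrt n+C\mu\sqrt n\sum_{j\ge1}\frac{2^{-|j-j_*|}}{\sqrt j}\le C\beta\sqrt n+\frac{C\mu\sqrt n}{\sqrt{1+j_*}}.$$
Since $1+j_*\ge\frac12\log(e/\beta)$, this is at most $C\beta\sqrt n$. As $\langle x,x-y\rangle=2\beta n$, we obtain
$$0\le q(y)-q(x)-\langle\nabla q(x),y-x\rangle\le C_0\,n^{-1/2}\langle x,x-y\rangle.\tag{6.2}$$
The constant $C_0$ does not grow with $L$.

Set $Ty:=\frac13(Gy,\,y/\sqrt L)$ and $S:=T\varepsilon$. Then $\sigma\le1$, and the columns of $T$ have squared norm at most $C/L$. For $x\in\Omega_0$, consider the affine functions of $y$
$$\ell_x^+(y):=\frac{q(x)+\langle\nabla q(x),y-x\rangle}{\sqrt L},\qquad \ell_x^-(y):=-\ell_x^+(y)+\frac{C_0\langle x,y-x\rangle}{\sqrt{nL}}.$$
The linear part of $\ell^+_x$ is $\sum_j\langle a_j,G_jy\rangle$, where $a_j=2(jr_jL)^{-1/2}G_jx$ and $\sum_j|a_j|^2\le8$. The additional linear part of $\ell_x^-$ is $\langle C_0x/\sqrt n,\,y/\sqrt L\rangle$. These formulas express $\ell_x^\pm$ as $C$-Lipschitz affine functions of $Ty$.

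Let $f_\pm$ be their maxima over $x\in\Omega_0$. These functions are convex and $C$-Lipschitz, and they are even because $\Omega_0=-\Omega_0$. By (6.2),
$$f_\pm(Ty)=\pm q(y)/\sqrt L\qquad\text{for all }y\in\Omega_0.$$
Take $A=\{f_+\le-c_0\}$ and $B=\{f_-\le-c_0\}$. By (6.1), both have probability at least $c_0/2$ for large $n$. For small $\alpha$, both $f_+$ and $f_-$ are negative on $A^\alpha\cap B^\alpha$. This set therefore does not meet $T\Omega_0$. $\square$

## 7. Proofs of the results of Sections 2 and 4

### 7.1. Proofs of Section 4

**Proof of Lemma 4.1.** We use a coupling in which only the conditional mean displacement matters, as in Marton [11]. Let $Y$ be a vector of independent signs with mean $y$, and let $\Delta=y'-y$. Independently for each $k$, reset $Y_k$ to $\operatorname{sign}\Delta_k$ with probability
$$a_k:=\frac{|\Delta_k|}{1-y_k\operatorname{sign}\Delta_k}\le\frac{|\Delta_k|}{t}.$$
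The resulting vector $Y'$ has independent coordinates and mean $y'$. Moreover,
$$\mathbb E[Y_k'-Y_k\mid Y]=\Delta_k-a_k(Y_k-y_k).$$
Let $\theta(Y)\in\Theta$ be a subgradient of $F$ at $Y$, and put $\bar\theta=\mathbb E\theta(Y)\in\Theta$. By convexity,
$$Q(y')-Q(y)\ge\langle\bar\theta,\Delta\rangle-\mathbb E\sup_{\theta\in\Theta}\sum_k\theta_ka_k(Y_k-y_k)\ge\langle\bar\theta,\Delta\rangle-\frac{2\kappa}t|\Delta|.$$
In the last step we replaced $y$ by an independent copy of $Y$, using Jensen's inequality, and applied (4.1). Letting $\Delta\to0$ in every direction gives $|\nabla Q(y)-\bar\theta|\le2\kappa/t$, and (4.2) follows.

Finally, $\partial_kQ(\varepsilon)$ lies between the values of $\theta_k$ at the two ends of the $k$th edge through $\varepsilon$. Hence $|\partial_kQ(\varepsilon)|\le\|u_k\|\le\kappa$ and $\mathbb E(\partial_kQ(\varepsilon))^2\le2\,\mathbb E\theta_k(\varepsilon)^2$. Sum over $k$. $\square$

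**Proof of Lemma 4.2.** Put $t=(1-s)/2$ and $H=\nabla^2Q(y)$. Let $w=y+t\sin g$, with the sine taken coordinatewise, and let $U(g)=Q(w)$. By multilinearity and $\mathbb E\cos g_1=e^{-1/2}$,
$$\mathbb E\nabla^2U(g)=\frac{t^2}{e}H,\qquad \mathbb E[\partial_kQ(w)\,g_l]=\frac{t}{\sqrt e}H_{kl}.\tag{7.1}$$
In both identities the diagonal entries vanish. Set $q_k=(\mathbb E[\partial_kQ(w)^2])^{1/2}$. Lemma 4.1 gives $|q|\le3/t$ and, for any $\Delta$,
$$U(g+\Delta)-U(g)\ge\langle\nabla U(g),\Delta\rangle-\frac t2\sum_k|\partial_kQ(w)|\,\Delta_k^2-4\kappa|\Delta|.$$

Let $\Pi$ be an orthogonal projection of rank $r$, and take $\Delta=-2\Pi g$. Then $g+\Delta$ has the same law as $g$. Take expectations, and use Gaussian integration by parts, (7.1) and the Cauchy–Schwarz inequality. This gives
$$-\frac{t^2}e\operatorname{Tr}(\Pi H)\le2t\sum_kq_k\Pi_{kk}+4\kappa\sqrt r.$$
Apply this to the spectral projection of $H$ on $(-\infty,-\lambda)$, of rank $r(\lambda)$, and integrate over $\lambda>0$. The projections integrate to $H_-$. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $H_-$, then
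$$\int_0^\infty\sqrt{r(\lambda)}\,d\lambda=\sum_{j\le n}\lambda_j\big(\sqrt j-\sqrt{j-1}\big)\le\|H_-\|\sqrt{\log(en)}.$$
Therefore
$$\frac{t^2}e\|H_-\|^2\le2t\sum_kq_k(H_-)_{kk}+4\kappa\sqrt{\log(en)}\,\|H_-\|.\tag{7.2}$$

Choose a symmetric orthogonal matrix $O$ with $HO=H_++H_-$. The variables $W_k=q_k(Og)_k$ are independent and symmetric. By (7.1), Lemma 4.1 and (4.1),
$$\frac t{\sqrt e}\sum_kq_k(H_++H_-)_{kk}=\mathbb E\langle\nabla Q(w),W\rangle\le\Big(\kappa+\frac{2\kappa}t\Big)|q|\le\frac{9\kappa}{t^2}.$$
Inserting this in (7.2) yields (4.3). $\square$

### 7.2. Gaussian coordinates for polynomials

Fix a free ultrafilter on the indices $\nu$. In this subsection and the next, limits are taken along it, and $\nu$ is usually omitted. By hypercontractivity, all moments of a polynomial of bounded degree in independent Gaussian or Rademacher variables are controlled by its second moment. This also holds for polynomials with values in a Hilbert space. For Wiener chaos, contractions and the product formula we refer to [13].

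Consider sequences $P=(P_\nu)$ of polynomials in $g\in\mathbb R^{n_\nu}$, of bounded degree and bounded in $L^2$, such that
$$\lim\max_k\mathbb E(\partial_kP)^2=0,\qquad \lim\sum_k\mathbb E(\partial_k^2P)^2=0.\tag{7.3}$$
Equip them with the inner product $\lim\mathbb E[PP']$, and identify sequences at distance zero. Call the resulting space $\mathcal M$. By the second condition, each element has a multilinear representative.

The part $\mathcal M_d$ lying in the $d$th chaos is a Hilbert space. Indeed, (7.3) defines a closed subspace of the ultraproduct of the $d$th chaoses. Moreover, $\mathcal M$ is an algebra. This follows from hypercontractivity and, for multilinear $P,P'$, from the identities
$$\partial_k(PP')=P\,\partial_kP'+P'\,\partial_kP,\qquad \partial_k^2(PP')=2\,\partial_kP\,\partial_kP'.$$

For $d\ge1$, let $\mathcal G_d$ consist of the elements of $\mathcal M_d$ orthogonal to all products $PP'$ with $P\in\mathcal M_r$, $P'\in\mathcal M_{d-r}$ and $0<r<d$. For $|\rho|<1$, let $(g,g')$ and $(\varepsilon,\varepsilon')$ be Gaussian and Rademacher vectors whose coordinates form independent pairs with correlation $\rho$.

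**Lemma 7.1.** (a) *Every element of $\mathcal M$ of degree at most $d$ is a limit of polynomials in elements of $\mathcal G_1,\dots,\mathcal G_d$, these polynomials having degree at most $d$ in $g$.*

(b) *Let $V_a\in\mathcal G_{d_a}$ be a finite orthonormal family. The pairs $(V_a(g),V_a(g'))$ converge jointly in law to independent Gaussian pairs with standard marginals and correlations $\rho^{d_a}$. Moreover, $\mathbb E\operatorname{Tr}[(\nabla^2V_a)^4]\to0$ and, in $L^2$,*
$$\langle\nabla V_a(g),\nabla V_b(g')\rangle\to d_a\rho^{d_a-1}\mathbf 1_{a=b},\qquad \langle\nabla^2V_a(g),\nabla^2V_b(g')\rangle\to d_a(d_a-1)\rho^{d_a-2}\mathbf 1_{a=b}.\tag{7.4}$$
*The second limit is zero if $d_a=1$. Both limits also hold for $\rho=1$.*

**Proof.** (a) The space $\mathcal M_d$ is the sum of $\mathcal G_d$ and the closed span of the $d$th chaos components of the products $PP'$. Such a component differs from $PP'$ by an element of $\mathcal M$ of lower degree. Multiplication is continuous in bounded degree, so induction on $d$ proves the claim.

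(b) Write $V\in\mathcal G_d$ as a multiple integral $I_d(A)$, with $A$ symmetric and zero on diagonals. For $0<r<d$, view $A$ as an operator from $r$-tensors to $(d-r)$-tensors. Let $\tau$ be its norm, and let $p,p'$ be corresponding unit singular vectors.

Suppose that $\lim\tau>0$. Since $p'=Ap/\tau$ and $p=A^*p'/\tau$, these tensors are symmetric and zero on diagonals. Their slices with one index equal to $k$ have norm at most $\|A(k,\cdot)\|/\tau$. So $I_r(p)$ and $I_{d-r}(p')$ belong to $\mathcal M$. But
$$\mathbb E[V\,I_r(p)\,I_{d-r}(p')]=d!\,\tau,$$
which contradicts $V\in\mathcal G_d$. Thus $\lim\tau=0$. Consequently the contractions of the kernels satisfy
$$\|A_a\otimes_rA_b\|\to0\qquad\text{for }r\ge1,\text{ unless }r=d_a=d_b.\tag{7.5}$$

Expand the inner products in (7.4) by the product formula on $\mathbb R^{2n}$. Each nonconstant term is bounded in $L^2$ by a constant times a norm in (7.5). For derivatives of order $\ell$, a constant term occurs only if $d_a=d_b=d$, and it equals
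$$\frac{d!}{(d-\ell)!}\,\rho^{d-\ell}\,\mathbb E[V_aV_b].$$
This proves (7.4). The expansion of the matrix $(\nabla^2V_a)^2$ involves only contractions of orders $1,\dots,d_a-1$. Hence $\mathbb E\|(\nabla^2V_a)^2\|^2\to0$.

Finally, an element $W$ of the $d$th chaos on $\mathbb R^{2n}$ satisfies $\mathbb E[WP]=d^{-1}\mathbb E\langle\nabla W,\nabla P\rangle$. Apply this with $W=V_a(g)$ or $V_a(g')$, and with $P$ a monomial in all these variables. By (7.4), the limiting moments satisfy the Gaussian integration by parts recursion with the stated covariance. They are therefore the Gaussian moments. $\square$

The following is a form of the invariance principle of Mossel, O'Donnell and Oleszkiewicz [12].

**Lemma 7.2.** *Let $P_\nu$ be multilinear polynomials with values in Euclidean spaces, of bounded degree and bounded in $L^2$, with $\max_k\mathbb E|\partial_kP_\nu|^2\to0$. Let $\Psi_\nu$ be real polynomials of bounded degree whose homogeneous parts are given by multilinear forms of bounded norm. Then*
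$$\mathbb E\Psi_\nu(P_\nu(\varepsilon),P_\nu(\varepsilon'))-\mathbb E\Psi_\nu(P_\nu(g),P_\nu(g'))\to0.$$

**Proof.** Replace the pairs $(\varepsilon_k,\varepsilon_k')$ by $(g_k,g_k')$ one at a time. Their first two moments agree. By Taylor's formula, Hölder's inequality and hypercontractivity, the $k$th replacement costs at most $C(\mathbb E|\partial_kP_\nu|^2)^{3/2}$. Since $\sum_k\mathbb E|\partial_kP_\nu|^2$ is bounded, the total cost tends to zero. $\square$

We take multilinear representatives of the $V_a$. Lemma 7.2, applied to $(V_a,\nabla V_a,\nabla^2V_a)_a$, shows that Lemma 7.1(b) also holds with $(\varepsilon,\varepsilon')$ in place of $(g,g')$.

### 7.3. Proofs of Section 2

**Proof of Theorem 2.5.** After rescaling, we may assume that $\sigma\le1$ and $\kappa\le1$. Let $Q_i$ be the multilinear extension associated with $f_i$, and let $Q_i^{(d)}$ be its homogeneous part of degree $d$. By Lemma 4.1,
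$$Q_i^{(d)}\in\mathcal M_d\quad(d\ge1),\qquad \sum_dd\,\mathbb E(Q_i^{(d)})^2\le2.\tag{7.6}$$
This gives the $L^2$ bound. Pass to a subsequence that converges in law.

By Lemma 7.1(a), all the $Q_i^{(d)}$ can be approximated by polynomials in one countable orthonormal family $V=(V_a)$, with $V_a\in\mathcal G_{d_a}$. Let $x=(x_a)$ be a standard Gaussian family. Let $\xi$ collect its coordinates with $d_a$ odd, and $\zeta$ those with $d_a$ even.

*Step 1: the limit functions.* For a polynomial $p$ in $N$ of the variables, we have $\nabla^2(p(V))=R_p+K_p$, where
$$R_p:=\sum_{a,b}\partial_{ab}p(V)\,\nabla V_a\otimes\nabla V_b,\qquad K_p:=\sum_a\partial_ap(V)\,\nabla^2V_a.$$
The matrix $R_p$ has rank at most $N$. By Lemma 7.1(b) and Hölder's inequality,
$$\sqrt N\,\mathbb E\big[\|R_p\|\,\|K_p\|_{\mathrm{op}}\big]\to0,\tag{7.7}$$
in both the Gaussian and the Rademacher models. Put
$$D^2p:=\big(\sqrt{d_ad_b}\,\partial_{ab}p\big)_{a,b},\qquad Dp:=\big(\sqrt{d_a(d_a-1)}\,\partial_ap\big)_{a:\,d_a\ge2}.$$
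Lemma 7.1(b) and (7.7) give
$$\begin{aligned}
\lim\mathbb E\,p(V)^2&=\mathbb E\,p(x)^2,\qquad \lim\mathbb E|\nabla(p(V))|^2\ge\mathbb E|\nabla p(x)|^2,\\
\lim\mathbb E\|\nabla^2(p(V))\|^2&=\mathbb E\|D^2p(x)\|^2+\mathbb E|Dp(x)|^2.
\end{aligned}\tag{7.8}$$

Fix $0<s<1$, and let $F_{i,s}:=\sum_{d\ge1}s^dQ_i^{(d)}$. By (7.6), this series and its first two derivatives converge in $L^2$, uniformly in $\nu$ and in both models. In bounded degree, derivatives are controlled by the $L^2$ norm. So for every $\tau>0$ there is a polynomial $p_i$ such that $P=F_{i,s}-p_i(V)$ satisfies
$$\lim\mathbb E\big[P^2+|\nabla P|^2+\|\nabla^2P\|^2\big]\le\tau^2\tag{7.9}$$
in the Gaussian model. By Lemma 7.2, applied to truncations of the series, to $V$ and to their derivatives, (7.9) also holds in the Rademacher model. Since $F_{i,s}$ is even and $V_a(-g)=(-1)^{d_a}V_a(g)$, we may take $p_i$ even in $\xi$.

By (7.8) and (7.9), the polynomials $p_i$ converge in $\mathbb D$ as $\tau\to0$, to a function $h_{i,s}$ that is even in $\xi$. Also $Dp_i$ and $D^2p_i$ converge in $L^2$, necessarily to $Dh_{i,s}$ and $D^2h_{i,s}$. The vector $(F_{i,s}(\varepsilon))_i$ converges in law to $(h_{i,s}(x))_i$.

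*Step 2: both parts of the Hessian are nearly positive.* We now work in the Rademacher model. We have $\nabla^2F_{i,s}(\varepsilon)=s^2\nabla^2Q_i(s\varepsilon)$. By Lemma 4.2 and the hypothesis on $\kappa$, the negative part of this matrix tends to zero uniformly. Writing $R=R_{p_i}$ and $K=K_{p_i}$, we get from (7.9)
$$\lim\mathbb E\|(R+K)_-\|^2\le\tau^2.$$
Now
$$\|K_-\|^2=-\langle R+K,K_-\rangle+\langle R,K_-\rangle\le\|(R+K)_-\|\,\|K_-\|+\sqrt N\,\|R\|\,\|K\|_{\mathrm{op}}.$$
Pairing $R+K$ with $R_-$ gives the same bound with $R_-$ in place of $K_-$. By (7.7),
$$\lim\mathbb E\|R_-\|^2\le\tau^2,\qquad\lim\mathbb E\|K_-\|^2\le\tau^2.\tag{7.10}$$

*Step 3: convexity.* Let $\Gamma$ be the Gram matrix of the vectors $\nabla V_a$. The nonzero eigenvalues of $R$ are those of $\Gamma^{1/2}\,\nabla^2p_i(V)\,\Gamma^{1/2}$, and $\Gamma\to\operatorname{diag}(d_a)$. So (7.10) yields $\mathbb E\|(D^2p_i(x))_-\|^2\le\tau^2$.

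Letting $\tau\to0$, we find that $D^2h_{i,s}$ is almost surely positive semidefinite. Every conditional expectation of $h_{i,s}$ given finitely many coordinates therefore has a positive semidefinite weak Hessian. Thus $h_{i,s}$ is convex.

*Step 4: the gradients.* Any two symmetric matrices satisfy
$$\langle K,K'\rangle\ge-\|K_-\|\,\|K'\|-\|K\|\,\|K'_-\|.$$
Apply this to $K_{p_i}(\varepsilon)$ and $K_{p_j}(\varepsilon')$, use (7.4) and (7.10), and let $\tau\to0$. When $(x_a,y_a)$ has correlation $\rho^{d_a}$, we obtain almost surely
$$\sum_{d_a\ge2}d_a(d_a-1)\rho^{d_a-2}\,\partial_ah_{i,s}(x)\,\partial_ah_{j,s}(y)\ge0.\tag{7.11}$$
The left side is a continuous bilinear form in $(Dh_{i,s}(x),Dh_{j,s}(y))$. By Lemma 3.2, it is nonnegative on the product of the supports of these two vectors. Hence, for independent $x$ and $y$, (7.11) holds almost surely for all $\rho\in(-1,1)$ simultaneously.

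Average (7.11) at $\rho$ and $-\rho$, which removes the odd degrees. Then integrate against $(1-\rho)\,d\rho$ on $(0,1)$. Since $\int_0^1d(d-1)\rho^{d-2}(1-\rho)\,d\rho=1$, we obtain (iii) for the functions $h_{i,s}$.

*Step 5: removing the smoothing.* Let $w_d=\lim\mathbb E(Q_i^{(d)})^2$, so that $\sum_dd\,w_d\le2$. By (7.8),
$$\|h_{i,s}-h_{i,s'}\|_{\mathbb D}^2\le\sum_{d\ge1}(1+d)\big(s^d-(s')^d\big)^2w_d.$$
So $h_{i,s}$ converges in $\mathbb D$ as $s\to1$, and the limits $h_i$ inherit (i)–(iii). By (7.6), $F_{i,s}(\varepsilon)$ is within $\sqrt{2(1-s)}$ of $f_i(S)-\mathbb Ef_i(S)$ in $L^2$, uniformly in $\nu$. The limit law is therefore that of $(h_i(x))_i$. $\square$

**Proof of Theorem 2.1.** We may assume that $\delta<1$ and that the sets are nonempty. First take $m=2$. Let $f_i$ be the distance to $A_i$. Fix a smooth nonincreasing $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. It suffices to prove
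$$\operatorname{Cov}\big(\phi(f_1(S)),\phi(f_2(S))\big)\ge-\delta.\tag{7.12}$$
Put $\tau=\delta/8$.

*Step 1: Rademacher sums.* For every $K$ there is $\eta_1>0$ with the following property. For Rademacher sums with $\sigma\le K$ and $\kappa^2\log(en)\le\eta_1$, the covariance in (7.12) is at least $-\tau$.

Otherwise there is a sequence of counterexamples to which Theorem 2.5 applies. Extract a subsequence along which the centered pair converges in law and the two means converge in $[0,\infty]$. If one mean tends to infinity, the covariance tends to zero. If not, its limit is nonnegative by Proposition 3.3. Both cases are contradictory.

*Step 2: bounded summands.* Suppose that $\|X_k\|\le b_0$ almost surely. Put $v_0=b_0^2$ in the Hilbert case, and $v_0=b_0^2+b_0\mathbb E\|S\|$ otherwise. Assume that $v_0\log(en)\le\eta_2\le1$.

Represent $S$ as $\sum_k\varepsilon_kX_k$. Let $\sigma_X,\kappa_X$ be the parameters of this Rademacher sum given $X$. By (2.2), $\mathbb E\kappa_X^2\le4v_0$. Symmetrization gives
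$$\mathbb E\sigma_X^2\le1+2\,\mathbb E\sup_{\|\theta\|\le1}\Big|\sum_k\varepsilon_k\theta(X_k)^2\Big|.$$
By the contraction principle ([9], Theorem 4.12), the last expectation is at most $Cb_0\mathbb E\|S\|$. In a Hilbert space it is at most $Cb_0\sqrt{\log(en)}\,\mathbb E\sigma_X$, by Rudelson's inequality [17]
$$\mathbb E\Big\|\sum_k\varepsilon_ku_k\otimes u_k\Big\|_{\mathrm{op}}\le C\sqrt{\log(en)}\,\max_k\|u_k\|\,\Big\|\sum_ku_k\otimes u_k\Big\|_{\mathrm{op}}^{1/2}.$$
In both cases $\mathbb E\sigma_X^2\le C$. By Step 1 and Markov's inequality, the mean of the conditional covariance given $X$ is at least
$$-\tau-C/K^2-4\eta_2/\eta_1.\tag{7.13}$$

It remains to bound the variance of $\pi:=\mathbb E_\varepsilon\phi(Z)$, where $Z=f_i(S)$. As in [10], we compare $Z$ with $Z^{(k)}:=f_i(S-\varepsilon_kX_k)$. Let $\Delta_k=Z-Z^{(k)}$, and let $\theta$ be a subgradient of $f_i$ at $S$. Then
$$|\Delta_k|\le b_0,\qquad \Delta_k\le\varepsilon_k\theta(X_k),\qquad \mathbb E_{\varepsilon_k}\Delta_k\ge0.$$
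Put $I_k=\mathbb E_\varepsilon\Delta_k\ge0$ and $J_k=\mathbb E_\varepsilon\Delta_k^2$. We have
$$|I|^2\le\mathbb E_\varepsilon\,\theta\Big(\sum_kI_k\varepsilon_kX_k\Big)\le\kappa_X|I|.$$
As $\varepsilon_k$ varies, the two values of $\Delta_k$ have a nonnegative sum. So $J_k\le2\,\mathbb E_\varepsilon(\Delta_k)_+^2$, whence $\sum_kJ_k^2\le2b_0^2\sigma_X^2$.

The variable $\pi^{(k)}:=\mathbb E_\varepsilon\phi(Z^{(k)})$ does not depend on $X_k$. Since $Z^{(k)}$ does not depend on $\varepsilon_k$, Taylor's formula gives $|\pi-\pi^{(k)}|\le C_\delta(I_k+J_k)$. By the Efron–Stein inequality,
$$\operatorname{Var}\pi\le\sum_k\mathbb E(\pi-\pi^{(k)})^2\le C_\delta\,\mathbb E[\kappa_X^2+b_0^2\sigma_X^2]\le C_\delta\,\eta_2.$$
The covariance of the two conditional expectations is thus at least $-C_\delta\eta_2$. Add this to (7.13), and choose first $K$ large and then $\eta_2$ small. The covariance in (7.12) is then at least $-3\tau$.

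*Step 3: truncation.* In general we may assume $b>0$. Replace $X_k$ by $X_k\mathbf 1_{\|X_k\|\le b/\tau}$. This preserves symmetry and increases neither $\sigma$ nor $\mathbb E\|S\|$. It changes $S$ with probability at most $\tau$, and hence changes the covariance by at most $3\tau$. The truncated sum has $v_0\le2v/\tau^2$. So (7.12) holds as soon as $v\log(en)\le\tau^2\eta_2/2$.

*Step 4: any number of sets.* Enlargements and intersections of closed symmetric convex sets are again of this type. Iterating the case $m=2$ therefore proves (2.1) for any bounded number of sets.

For arbitrary $m$, let $p_i=\mathbb P(S\notin A_i)$ and $\Lambda=\log(e/\delta)$. If $\sum_ip_i>\Lambda$, then (2.1) is trivial. Otherwise put $\beta=\delta/(2\Lambda)$. Let each index with $p_i>\beta$ form its own group. Collect the other indices into groups of total mass at most $2\beta$, all but one of which have mass greater than $\beta$. There are at most $1+\Lambda/\beta$ groups in total.

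For a group $G$ of the second kind, of mass $p$,
$$\mathbb P\Big(S\in\bigcap_{i\in G}A_i\Big)\ge1-p\ge\prod_{i\in G}(1-p_i)-\frac{p^2}2.$$
These errors sum to at most $\beta\Lambda=\delta/2$. Apply the result for a bounded number of sets, with tolerance $\delta/2$, to the intersections over the groups. The enlargement of an intersection is contained in the intersection of the enlargements, and (2.1) follows. $\square$

## References

[1] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[2] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[3] De, A., Nadimpalli, S. and Servedio, R.A. (2022). Convex influences. In *Proceedings of ITCS 2022*.

[4] De, A. and Servedio, R.A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proceedings of STOC 2014* 832–841.

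[5] Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: Entropy and geometric inequalities. *Ann. Probab.* **46** 2908–2945.

[6] Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

[7] Hu, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* **10** 835–848.

[8] Latała, R. and Matlak, D. (2017). Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2169** 265–275. Cham: Springer.

[9] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

[10] Marchina, A. (2018). Concentration inequalities for separately convex functions. *Bernoulli* **24** 2906–2933.

[11] Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* **6** 556–571.

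[12] Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* **171** 295–341.

[13] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge: Cambridge Univ. Press.

[14] Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.

[15] Pitt, L.D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10** 496–499.

[16] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

[17] Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164** 60–72.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press.

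[19] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.

[20] Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
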